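# Optimal Rounding to Roots of Unity for Complex Multilinear Forms of Every Order Except Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $m\ge3$, let $c_{d,m}$ be the worst-case ratio between the maximum of the real part of a complex $d$-linear form over the $m$-th roots of unity and its maximum over the unit circle. We prove that $c_{2,m}=\cos\frac\pi m$. This gives a randomized $0.7117\cos\frac\pi m$-approximation algorithm for discrete complex bilinear maximization, where Huang and Zhang obtained $0.7118\cos^2\frac\pi m$. For $d\ge4$ we prove that $c_{d,m}=(\frac m\pi\sin\frac\pi m)^d/\beta_{d,m}$, where $\beta_{d,m}$ is an explicit series of Möbius type. Both values are attained by rounding procedures that do not depend on the form.

For $d=3$ the same expression is a lower bound, but we show that it is strictly smaller than $c_{3,m}$ for every $m\ge3$. The value of $c_{3,m}$ remains unknown. As a consequence, the nonlocality threshold of the three-qubit GHZ state under equatorial measurements is strictly larger than $2\pi^3/(105\,\zeta(3))$, although this number matches the numerical estimate of the threshold to five digits.

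**Keywords:** complex bilinear maximization, multilinear forms, roots of unity, randomized rounding, approximation ratio, Möbius function.

**MSC subject classification:** 90C20, 90C22, 68W25, 11N37.

## 1 Introduction

Optimization over the $m$-th roots of unity arises in Max-3-Cut [5] and in signal processing with phase constellations. The usual approach relaxes the phases to the unit circle, or further to a semidefinite program (SDP), and then rounds. One therefore needs to know how much the return to a finite constellation costs. For positive semidefinite Hermitian forms, So, Zhang and Ye [17] and Zhang and Huang [18] obtained the ratio $\frac\pi4\sigma^2$, where $\sigma=\frac m\pi\sin\frac\pi m$ and $\frac\pi4$ is the ratio for the continuous problem.

The indefinite bilinear problem was studied by Huang and Zhang [11], following the work of Alon and Naor [1] on the real case. Using results of Haagerup [9], they obtained the ratio $0.7118$ (more precisely, $0.71178\ldots$) on the unit circle. On the roots of unity they obtained $\frac\pi2\sigma^2-1$. The journal version [12] improves the latter to $0.7118\cos^2\frac\pi m$, which charges a factor $\cos\frac\pi m$ to each block of variables. Jiang, Li and Zhang [13] extended these models to multilinear forms.

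This paper determines the true cost of discretization. For a complex $d$-linear form $A$ on $\mathbf C^{n_1}\times\dots\times\mathbf C^{n_d}$, consider

$$
\begin{aligned}
\text{(DMLP)}\qquad v_m(A)&=\max\{\operatorname{Re}A(z^1,\dots,z^d):\ (z^j_h)^m=1\text{ for all }j,h\},\\
\text{(CMLP)}\qquad v_\infty(A)&=\max\{\operatorname{Re}A(u^1,\dots,u^d):\ |u^j_h|=1\text{ for all }j,h\}.
\end{aligned}
$$

Let $c_{d,m}=\inf v_m(A)/v_\infty(A)$, the infimum being over all nonzero forms of all sizes. Clearly $c_{1,m}=\cos\frac\pi m$. In general $\cos^d\frac\pi m\le c_{d,m}\le\sigma^d$. The lower bound comes from the disc inscribed in the regular $m$-gon, and the upper bound from rank-one forms of the kind used by Żukowski [19].

The closest exact result is Krivine's theorem [14] that the real Grothendieck constant of order two is $\sqrt2$, which amounts to $c_{2,4}=1/\sqrt2$. For real forms and sign variables, the analogous constant of order $d$ is the nonlocality threshold of the $d$-qubit GHZ state under equatorial measurements. Designolle, Vértesi and Pokutta [4] bounded it numerically.

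We prove the following for every $m\ge3$.

* **Order two** (Theorem 2.3). We have $c_{2,m}=\cos\frac\pi m$. Discretizing both blocks costs no more, in the worst case, than discretizing a single variable.
* **Order at least four** (Theorem 3.5). We have $c_{d,m}=\sigma^d/\beta_{d,m}$, with $\beta_{d,m}$ defined by the recursion (3). For example, $c_{4,3}=697/1600$, whereas the inscribed disc gives $1/16$.
* **Order three** (Theorem 4.3). We have $c_{3,m}>\sigma^3/\beta_{3,m}$. For $m\notin\{3,4,6\}$ the proof uses zeros of Dirichlet series of Davenport–Heilbronn type [3]. For $m\in\{3,4,6\}$ it uses the Gowers uniformity of the Möbius function, due to Green, Tao and Ziegler [6, 7, 8]. It gives no explicit lower bound on the gap.

The idea of cancelling unwanted harmonics by mixing dilated roundings, after smoothing one factor, is Krivine's [14]. See [16] for an algorithmic account and [2] for a related use with three parties. The duality between rounding schemes and extremal instances is in the spirit of [15]. The new ingredients are the smoothing kernel of Lemma 2.2, the convolution inequality of Lemma 3.4, and the obstructions of Section 4.

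Section 2 treats bilinear forms, Section 3 forms of order at least four, and Section 4 trilinear forms. A stability estimate is proved in the appendix.

**Notation.** Throughout, $m\ge3$, $a=\pi/m$, $\omega=e^{2ia}$ and $\sigma=(\sin a)/a$. The polygon $P$ is the convex hull of the powers of $\omega$. Averages ($\operatorname{avg}$), convolutions and Fourier coefficients on $\mathbf T=\mathbf R/2\pi\mathbf Z$ refer to the uniform probability measure. All functions are measurable, and $\mu$ is the Möbius function. Put

$$S=\{l\in\mathbf Z:\ l\equiv1 \bmod m\},\quad S^*=S\setminus\{1\},\quad \varepsilon_l=(-1)^{(l-1)/m},\quad \rho_l=\frac{\varepsilon_l}{l},\quad T_\nu=\sum_{l\in S^*}|l|^{-\nu}.$$

The set $S$ is closed under multiplication, and $|l|\ge m-1$ on $S^*$. The *quantizer* is the function $q(\theta)=\omega^j$ for $(2j-1)a\le\theta<(2j+1)a$. Its Fourier coefficients are $\hat q(l)=\sigma\rho_l$ for $l\in S$, and zero otherwise. Hence $1+T_2=\sigma^{-2}$. The numbers $T_\nu$ decrease in $m$ and in $\nu$, and

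$$
\begin{aligned}
&T_2<0.4622,\quad T_3<0.16,\quad 0.0689<T_4<0.069 &&(m=3),\\
&T_2<0.2338,\quad T_4<0.0147 &&(m\ge4).
\end{aligned}
$$

## 2 Discrete complex bilinear maximization

All our procedures are mixtures of one step, which we describe for any $d\ge2$. Let $u^j_h=e^{i\theta^j_h}$ be feasible for (CMLP), and let $k\in\mathbf Z$ and $t\in\mathbf T$.

> **Round$(k,t)$.** Draw $t_1,\dots,t_{d-1}$ independently and uniformly from $\mathbf T$, and put $t_d=t-t_1-\dots-t_{d-1}$. Output $z^j_h=q(k\theta^j_h+t_j)$.

Fix a monomial $z^1_{h_1}\cdots z^d_{h_d}$ and write $\Theta=\sum_j\theta^j_{h_j}$.

**Lemma 2.1** *Under Round$(k,t)$ the monomial has expectation*

$$q^{*d}(k\Theta+t)=\sigma^d\sum_{l\in S}\rho_l^d\,e^{il(k\Theta+t)}.$$

*Proof.* The expectation is the $d$-fold convolution by definition. For $d\ge2$ this convolution is continuous and its Fourier series converges absolutely. □

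### 2.1 An optimal rounding procedure

Let $d=2$. Let $\tau$ be a random variable on $[-a,a]$ with density $\sin(a-|\tau|)/(2-2\cos a)$, and put

$$g(\theta)=\mathsf E\,(q*q)(\theta+\tau)=\sum_{l\in S}g_le^{il\theta},\qquad g_l=\sigma^2l^{-2}\,\mathsf E\cos l\tau .$$

**Lemma 2.2** *We have $g_l\ge0$ for $l\in S^*$, and*

$$g_1=\cos a+\sum_{l\in S^*}g_l. \tag{1}$$

*Proof.* For $l\in S^*$, integration gives

$$\mathsf E\cos l\tau=\frac{\cos a-\cos la}{(l^2-1)(1-\cos a)}=\frac{(1-\varepsilon_l)\cos a}{(l^2-1)(1-\cos a)}.$$

Thus $g_l\ge0$, and $g_l=0$ unless $\varepsilon_l=-1$. Since $e^{ila}=\varepsilon_le^{ia}$, it follows that $g(a)=e^{ia}(g_1-\sum_{S^*}g_l)$.

On $[0,2a]$ the function $q*q$ moves affinely from $1$ to $\omega$. As $\tau$ is symmetric and $|\tau|\le a$, we also have $g(a)=(1+\omega)/2=e^{ia}\cos a$. Comparing the two expressions gives (1). □

By (1), the following procedure is well defined. Start with $(k,t)=(1,0)$, and repeatedly make one of these moves.

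* With probability $(\cos a)/g_1$, draw $\tau$, run Round$(k,t+\tau)$ and stop.
* With probability $g_l/g_1$, for each $l\in S^*$, replace $(k,t)$ by $(lk,\,lt+\pi)$.

Since $g_1\le1$, the expected number of moves is at most two.

Let $X(\theta)$ be the expectation of the monomial when the procedure starts from a state with $k\Theta+t=\theta$. Then

$$X(\theta)=\frac{\cos a}{g_1}\,g(\theta)+\sum_{l\in S^*}\frac{g_l}{g_1}\,X(l\theta+\pi).$$

The right side defines a contraction on bounded functions, and $e^{i\theta}\cos a$ is a fixed point. Hence $X(\theta)=e^{i\theta}\cos a$, and for every bilinear form

$$\mathsf E\,A(z^1,z^2)=\cos a\cdot A(u^1,u^2). \tag{2}$$

On the other hand, the form $A(y,z)=e^{-ia}yz$ on $\mathbf C\times\mathbf C$ has $v_m(A)=\cos a$ and $v_\infty(A)=1$. We have proved the following.

**Theorem 2.3** *For every $m\ge3$, $c_{2,m}=\cos\frac\pi m$. The procedure above attains this ratio in expectation.*

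### 2.2 Consequences for the SDP relaxation

For a bilinear form with matrix $(A_{hj})$, let $v_{\rm SDP}(A)$ be the maximum of $\operatorname{Re}\sum A_{hj}\langle Y_h,Z_j\rangle$ over complex unit vectors. Put $K_m=\sup_A v_{\rm SDP}(A)/v_m(A)$. The same supremum with $v_\infty$ in the denominator is the complex Grothendieck constant $K_G^{\mathbf C}$.

**Theorem 2.4** *For $d=2$ and $m\ge3$, there is a randomized polynomial-time algorithm for (DMLP) with expected value at least $0.7117\cos\frac\pi m\cdot v_{\rm SDP}(A)$. Moreover,*

$$K_G^{\mathbf C}/\sigma^2\le K_m\le K_G^{\mathbf C}/\cos\tfrac\pi m .$$

*Proof.* The algorithm of [11, Theorem 3.3] returns a continuous solution of expected value $0.71178\ldots\times v_{\rm SDP}(A)$. Apply (2) to it. The slack in the constant absorbs the errors of finite precision. The upper bound on $K_m$ follows from Theorem 2.3.

For the lower bound, replace each variable $y$ of $A$ by $\frac1N\sum_{j=1}^Ne^{2\pi ij/N}y_j$, with new variables $y_j$. Call the resulting form $A'$. Multiplying the vectors by compensating phases shows that $v_{\rm SDP}(A')\ge v_{\rm SDP}(A)$.

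The function $\theta\mapsto\max_{x\in P}\operatorname{Re}(xe^{i\theta})$ has mean $\sigma$. So when the $y_j$ are $m$-th roots of unity, each of these sums has modulus at most $\sigma+o(1)$ as $N\to\infty$. Therefore $v_m(A')\le(\sigma+o(1))^2v_\infty(A)$. □

For $m=3,5,8$ the ratios are $0.355$, $0.575$, $0.657$, against $0.178$, $0.466$, $0.608$ in [12]. Since $K_G^{\mathbf C}>1.4$ by [10], no guarantee relative to $v_{\rm SDP}$ can exceed $\sigma^2/1.4$, which is below $0.679$ for $m=8$. For $m=4$ the problem reduces to the real one, and the ratio $0.56$ of [1] remains better than ours.

## 3 Multilinear forms of order at least four

### 3.1 Rounding by Möbius inversion

In this subsection $d\ge2$. Define weights $b_n\ge0$ and signs $s_n=\pm1$, for $n\in S$, by

$$\sum_{k,l\in S,\ kl=n}b_k\,s_k^{\,l}\,\rho_l^d=\begin{cases}1,&n=1,\\0,&n\ne1,\end{cases}\qquad\text{and put}\quad \beta=\beta_{d,m}=\sum_{n\in S}b_n. \tag{3}$$

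The term with $l=1$ is $b_ns_n$, and all other terms have $|k|<|n|$. So (3) is a recursion. We take $s_n=1$ when $b_n=0$.

Summing the inequality $b_n\le\sum_{kl=n,\,l\ne1}b_k|l|^{-d}$, valid for $n\neq1$, over $|n|\le X$ and letting $X\to\infty$ gives

$$1\le\beta\le\frac1{1-T_d},\qquad \sum_{n\in S}b_n|n|^{d-2}\le\frac1{1-T_2}. \tag{4}$$

The rounding procedure draws $k$ with probability $b_k/\beta$ and runs Round$(k,\operatorname{Arg}s_k)$. For $d\ge3$, (4) shows that discarding all $|k|>X$ loses probability $O(1/X)$. Lemma 2.1 and (3) give the following at once.

**Lemma 3.1** *This procedure satisfies $\mathsf E\,A(z^1,\dots,z^d)=(\sigma^d/\beta)\,A(u^1,\dots,u^d)$ for every $A$. In particular, $c_{d,m}\ge\sigma^d/\beta$.*

We next describe the dual problem. For $f:\mathbf T\to P$ write $F=\hat f/\sigma$. By Parseval's identity,

$$\sum_{n\in S}|F(n)|^2\le1+T_2. \tag{5}$$

Call a bounded real sequence $(\lambda_n)_{n\in S}$ *admissible* if

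$$\operatorname{Re}\sum_{n\in S}\lambda_nF_1(n)\cdots F_d(n)\le1\qquad\text{for all }f_1,\dots,f_d:\mathbf T\to P. \tag{6}$$

For any bounded real $\lambda$, put

$$\Phi_k(v)=\sum_{l\in S}\lambda_{kl}\,s_k^{\,l}\rho_l^d\cos lv .$$

This is the left side of (6) for $f_j(\theta)=q(k\theta+t_j)$ with $\sum_jt_j=v+\operatorname{Arg}s_k$. Multiplying (3) by $\lambda_n$ and summing gives

$$\lambda_1=\sum_{k\in S}b_k\Phi_k(0). \tag{7}$$

**Lemma 3.2** *Every admissible sequence satisfies $\|\lambda\|_\infty\le1/(1-T_d)$. Moreover,*

$$\sigma^d/c_{d,m}=\max\{\lambda_1:\ \lambda\text{ is admissible}\}.$$

*Proof.* The inequalities $\Phi_k(0)\le1$ and $\Phi_k(\pi)\le1$ give $|\lambda_k|\le1+T_d\|\lambda\|_\infty$. This proves the first claim. By dominated convergence the admissible set is then compact under pointwise convergence, so the maximum exists.

Let $\lambda$ be admissible. Divide $\mathbf T$ into $N$ equal arcs and identify $z^j\in\mathbf C^N$ with a step function $f_j$. The form $A=\sum_n\lambda_n\prod_j\hat f_j(n)$ has $v_m(A)\le\sigma^d$. Taking unimodular step functions that converge to $e^{i\theta}$ gives $v_\infty(A)\ge\lambda_1-o(1)$. Hence $c_{d,m}\lambda_1\le\sigma^d$.

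Conversely, scale a nonzero form $A$ so that $v_m(A)=\sigma^d$, and let $u^j_h=e^{i\theta^j_h}$ be optimal for (CMLP). Let $\lambda'_n$ be the value of $A$ at the entrywise $n$-th powers of $u^1,\dots,u^d$.

Given $f_j:\mathbf T\to P$, replace it by $\frac1m\sum_{h=0}^{m-1}\omega^{-h}f_j(\theta+2ah)$. This function is $P$-valued, has the same coefficients on $S$, and has no others. Draw $t_1,\dots,t_d$ as in Round$(1,0)$ and evaluate $A$ at the points $f_j(\theta^j_h+t_j)\in P$. By multilinearity the real part is at most $v_m(A)$. Taking expectations gives $\operatorname{Re}\sum_n\lambda_n'\prod_jF_j(n)\le1$.

The functions $\overline{f_j(-\theta)}$ are also $P$-valued and have the conjugate coefficients. Averaging the two resulting inequalities shows that $\operatorname{Re}\lambda'$ is admissible. Its entry at $1$ is $v_\infty(A)$, which can be made arbitrarily close to $\sigma^d/c_{d,m}$. □

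### 3.2 Optimality

We show that for $d\ge4$ it suffices to test (6) on dilated quantizers.

Given $f:\mathbf T\to P$ and $k\in S$, write $F(k)=re^{it}$ with $r\ge0$, and put $\delta=1-r$. Let $R$ be the sequence of Fourier coefficients of $q(k\theta+t)/\sigma$. Thus $R(kl)=\rho_le^{ilt}$ for $l\in S$, and $R$ vanishes outside $kS$. Put $G=F-rR$. For a function $f_j$ we attach the index $j$ to all these objects.

**Lemma 3.3** *(i) For every $f$ and $k$ we have $r\le1$, and $|G(kl)|\le\delta\,(|l|-1/|l|)$ for $l\in S$.*

*(ii) Given $f_1,\dots,f_4:\mathbf T\to P$, choose $k\in S$ to maximize $\alpha=r_1r_2r_3r_4$. Then*

$$D:=\sum_{n\in S}\Big|\prod_{j=1}^4F_j(n)-\alpha\prod_{j=1}^4R_j(n)\Big|\le(1-T_4)(1-\alpha).$$

The proof is in the appendix.

**Lemma 3.4** *Let $d\ge4$, let $(\lambda_n)_{n\in S}$ be a bounded complex sequence, and put*

$$M=\sup_{k\in S,\ t\in\mathbf T}\ \operatorname{Re}\sum_{l\in S}\lambda_{kl}\rho_l^de^{ilt}.$$

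*Then $\operatorname{Re}\sum_{n\in S}\lambda_nF_1(n)\cdots F_d(n)\le M$ for all $f_1,\dots,f_d:\mathbf T\to P$.*

*Proof.* Choosing $t$ with $\lambda_ke^{it}=|\lambda_k|$ shows that $(1-T_d)\|\lambda\|_\infty\le M$. For $d=4$, Lemma 3.3(ii) bounds the sum by $\alpha M+\|\lambda\|_\infty D\le M$.

For $d\ge5$, apply the case $d-1$ to the sequence $\lambda_nF_d(n)$. It remains to bound

$$\operatorname{Re}\sum_{l\in S}\lambda_{kl}F_d(kl)\rho_l^{d-1}e^{ilt}$$

for each $k$ and $t$. Write $F_d=rR+G$ at the frequency $k$. By Lemma 3.3(i), this expression is at most $rM+(1-r)\|\lambda\|_\infty(T_{d-2}-T_d)$. Since $T_{d-2}<1$, it is at most $M$. □

**Theorem 3.5** *For all $d\ge4$ and $m\ge3$,*

$$c_{d,m}=\frac1{\beta_{d,m}}\Big(\frac m\pi\sin\frac\pi m\Big)^d .$$

*Proof.* Put $L=1/(1-T_d)$. By the contraction principle, the system

$$s_k\lambda_k=1-\sum_{l\in S^*}\lambda_{kl}s_k^{\,l}\rho_l^d\qquad(k\in S)$$

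has a real solution with $\|\lambda\|_\infty\le L$. It satisfies $\Phi_k(0)=1$ and $s_k\lambda_k\ge1-LT_d=L(1-2T_d)$. Using $1-\cos lv\le l^2(1-\cos v)$, we obtain

$$1-\Phi_k(v)=\sum_{l\in S}\lambda_{kl}s_k^{\,l}\rho_l^d(1-\cos lv)\ge L\,(1-2T_d-T_{d-2})(1-\cos v)\ge0 .$$

The last step holds because $2T_4+T_2<1$.

By Lemma 3.4, $\lambda$ is admissible, and by (7), $\lambda_1=\beta$. Lemma 3.2 gives $c_{d,m}\le\sigma^d/\beta$. Lemma 3.1 gives the reverse inequality. □

### 3.3 Evaluation of the constant

The computations in this subsection hold for all $d\ge2$. Let $S_o$ be the set of odd elements of $S$, that is, the integers congruent to $1$ modulo $m'=\operatorname{lcm}(2,m)$. Let $\mu_o$ be the Möbius function of this monoid. Thus $\mu_o(1)=1$, and $\sum_{kl=n}\mu_o(k)=0$ for $n\ne1$, where $k,l\in S_o$.

On $S_o$ the map $l\mapsto\rho_l$ is completely multiplicative, and $s_k^{\,l}=s_k$. Hence (3) gives

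$$b_ns_n=\mu_o(n)\rho_n^d\qquad(n\in S_o). \tag{8}$$

In particular, $\beta_{d,m}=\sum_{n\in S}|\mu_o(n)|\,|n|^{-d}$ for even $m$. For $m\in\{3,4,6\}$, the map $n\mapsto|n|$ identifies $S_o$ with the positive integers coprime to $m'$, so $\mu_o(n)=\mu(|n|)$.

For $m=3$ we must also treat the elements $(-2)^en$ with $n\in S_o$ and $e\ge1$. Write $b_ks_k=x_kk^{-d}$. The term of (3) indexed by $(k,l)$ equals $x_k(kl)^{-d}$ for odd $l$, and $(-\operatorname{sgn}k)^d|x_k|(kl)^{-d}$ for even $l$. Möbius inversion over $S_o$ then gives

$$x_{(-2)^en}=-\sum_{h=0}^{e-1}\big((-1)^{h+1}\operatorname{sgn}n\big)^d\,|x_{(-2)^hn}| .$$

For even $d$ it follows that $|x_{(-2)^en}|=2^{e-1}|x_n|$. For odd $d$ we get $|x_{-2n}|=|x_n|$, and $x_{(-2)^en}=0$ for $e\ge2$. Consequently

$$b_n=\mu^2(|n|)\,|n|^{-d}\quad\text{for all }n\in S,\qquad\text{if }m\in\{4,6\},\text{ or if }m=3\text{ and }d\text{ is odd}. \tag{9}$$

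Summing these series gives closed forms.

**Corollary 3.6** *Let $d\ge4$. If $m\in\{4,6\}$, or if $m=3$ and $d$ is odd, then*

$$c_{d,m}=\sigma^d\,\frac{\zeta(2d)}{\zeta(d)}\prod_{p\mid m}(1+p^{-d}),$$

*the product being over primes. If $m=3$ and $d$ is even, the right side is to be multiplied by $(1+2^{-d})(2^d-2)/(2^d-1)$.*

## 4 Trilinear forms

Let $d=3$. In this section we assume that $c_{3,m}=\sigma^3/\beta$ and derive a contradiction.

By Lemma 3.2 there is an admissible $\lambda$ with $\lambda_1=\beta$. Call $k$ *active* if $b_k>0$. Since $\Phi_k\le1$, identity (7) forces $\Phi_k(0)=1$ for all active $k$. As $T_3<0.16$, this gives

$$\|\lambda\|_\infty\le1.2,\qquad s_k\lambda_k\ge0.8\quad\text{for active }k. \tag{10}$$

For active $k$, the function

$$\Psi_k(v)=1-\Phi_k(v)=\sum_{l\in S}\lambda_{kl}s_k^{\,l}\rho_l^3(1-\cos lv)$$

is even and nonnegative, and $\int_0^\pi\Psi_k\,dv=\pi$.

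For $1<\nu<3$ put $I(\nu)=\int_0^\infty(1-\cos v)v^{\nu-4}\,dv$. Note that $(\nu-1)I(\nu)$ stays bounded as $\nu\downarrow1$. Termwise integration gives, for active $k$,

$$U_k(\nu):=\sum_{l\in S}\lambda_{kl}s_k^{\,l}\rho_l^3|l|^{3-\nu}=\frac1{I(\nu)}\int_0^\infty\Psi_k(v)v^{\nu-4}\,dv\ \ge\ \frac{\pi^{\nu-3}}{I(\nu)}. \tag{11}$$

Finally, let $W$ be a positive function on $S$ with $W(1)=1$. Multiplying (3) by $\lambda_nW(n)$ and summing gives

$$\beta=\sum_{k\in S}b_k\sum_{l\in S}\lambda_{kl}s_k^{\,l}\rho_l^3\,W(kl), \tag{12}$$

provided the double series converges absolutely.

### 4.1 The case $m\notin\{3,4,6\}$

Let $\nu_0=\inf\{\nu:\sum_kb_k|k|^{3-\nu}<\infty\}$. By (4), $\nu_0\le2$. The next lemma adapts the idea of Davenport and Heilbronn [3].

**Lemma 4.1** *If $m\notin\{3,4,6\}$, then $\nu_0>1$.*

*Proof.* Suppose not. By (8), $\sum_{S_o}|\mu_o(n)||n|^{-\nu}$ then converges for every $\nu>1$.

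The group $(\mathbf Z/m'\mathbf Z)^\times/\{\pm1\}$ is nontrivial. Choose an element of order $h\ge2$, and let $\mathcal P$ be the set of primes in that class. For $|z|\le1$, let $\chi$ be the completely multiplicative function equal to $z$ on $\mathcal P$ and to $0$ at all other primes. A product of $j$ primes from $\mathcal P$ is congruent to $\pm1$ modulo $m'$ exactly when $h\mid j$. Hence

$$Z_\nu(z):=\sum_{n\in S_o}\chi(|n|)|n|^{-\nu}=\frac1h\sum_{\xi^h=1}\ \prod_{p\in\mathcal P}(1-\xi zp^{-\nu})^{-1}.$$

The absolutely convergent series $\sum_{S_o}\mu_o(n)\chi(|n|)|n|^{-\nu}$ is the reciprocal of $Z_\nu(z)$. So $Z_\nu$ has no zero in the unit disc.

By Dirichlet's theorem, $Y_\nu=\sum_{p\in\mathcal P}p^{-\nu}\to\infty$ as $\nu\downarrow1$. Therefore, locally uniformly in $x\in\mathbf C$,

$$Z_\nu(x/Y_\nu)\longrightarrow\frac1h\sum_{\xi^h=1}e^{\xi x}=\sum_{j\ge0}\frac{x^{hj}}{(hj)!}.$$

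By Hurwitz's theorem the limit has no zeros. It is of exponential type and equals $1$ at the origin, so it has the form $e^{cx}$. Its derivative at the origin vanishes, so it is constant. This is false. □

Take $0<\eta<\nu_0-1$ and $X\ge1$, and use (12) with

$$W(n)=|n|^{3-\nu_0}\min\{|n|^\eta,\ X^{2\eta}|n|^{-\eta}\}.$$

We have $\sum_kb_kW(k)<\infty$, and $W(kl)/W(k)$ lies between $|l|^{3-\nu_0-\eta}$ and $|l|^{3-\nu_0+\eta}$. So (12) converges absolutely. Its inner sum, divided by $W(k)$, differs from $U_k(\nu_0)$ by at most

$$1.2\sum_{l\in S}|l|^{-\nu_0}(|l|^\eta-1).$$

Fix $\eta$ so small that this is at most half of $\pi^{\nu_0-3}/I(\nu_0)$. Then (11) and (12) bound $\sum_kb_kW(k)$ independently of $X$. Letting $X\to\infty$ gives $\sum_kb_k|k|^{3-\nu_0+\eta}<\infty$. This contradicts the definition of $\nu_0$.

### 4.2 The case $m\in\{3,4,6\}$

By (9), the active elements are now the squarefree ones. We use the following result.

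> **Uniformity of the Möbius function.** Let $\psi_0,\dots,\psi_J$ be fixed, nonzero, pairwise non-proportional linear forms on $\mathbf Z^2$ with integer coefficients. Put $\mu(n)=0$ for $n\le0$. Then, as $Y\to\infty$,
> $$\sum_{x\in\{1,\dots,Y\}^2}\mu(\psi_0(x))\prod_{j=1}^J\phi_j(\psi_j(x))=o(Y^2),$$
> uniformly over all functions $\phi_j:\mathbf Z\to[-1,1]$.

By [7] and the inverse theorem of [8], every Gowers norm of $\mu$ on $\{1,\dots,Y\}$ tends to zero. The statement above then follows from the generalized von Neumann inequality [6, Section 7].

Put $(k_0,N_0)=(1,0)$ for $m=4,6$, and $(k_0,N_0)=(4,3)$ for $m=3$. Below, $k$ and $N$ are positive integers with $k\equiv k_0$ and $N\equiv N_0$ modulo $2m$. Then $k\in S$. For $l\in S$, each of the numbers $\pm N+kl$ lies in $S_o$. Its residue modulo $2m$ is coprime to $2m$ and does not depend on $k$ or $N$.

**Lemma 4.2** *Fix distinct $h_1,\dots,h_J\in S\cup(-S)$, signs $\eta_j=\pm1$, and weights $\gamma_j\ge0$ with sum $1$. For all $k$ outside a set of density zero, there is an $N>k\max_j|h_j|$ with $k\nmid2N$ such that*

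$$\sum_{j:\ \mu(N+h_jk)=\eta_j}\gamma_j\ \ge\ 0.8 .$$

*Proof.* Suppose that the exceptional set $B$ has at least $\epsilon X$ elements in $[1,X]$, for a sequence $X\to\infty$. Put $H=\max|h_j|$. Let $\mathsf E$ denote the average over $k\in B\cap[1,X]$ and over $N\in(HX,(H+1)X]$ in the prescribed residue class. Write $\mu_j=\mu(N+h_jk)$ and

$$\Pi=\prod_j(1+\eta_j\mu_j)\ge0.$$

The forms $N$, $k$ and $N+h_jk$ are pairwise non-proportional. Expanding $\Pi$ and using uniformity gives $\mathsf E\,\Pi=1+o(1)$. Since $\mathbf 1[\mu_j=\eta_j](1+\eta_j\mu_j)=\mu_j^2+\eta_j\mu_j$, the same argument gives

$$\mathsf E\big(\Pi\cdot\mathbf 1[\mu_j=\eta_j]\big)=\mathsf E\,\mu_j^2+o(1)=\prod_{p\nmid2m}(1-p^{-2})+o(1)\ge\frac8{\pi^2}+o(1).$$

Only $O(X\log X)$ pairs have $k\mid2N$. As $8/\pi^2>0.8$, some pair with $k\in B$ has all the required properties. This is a contradiction. □

We now smooth the jumps of the quantizer, and use the room this creates to add an oscillation at frequency $N$.

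Fix $0<w\le w_0:=\min\{a,1\}$. Let $q_w(\theta)$ be the average of $q$ over $[\theta-w,\theta+w]$. Define $g$ by

$$g(a+u)=\frac{\omega-1}2\max\Big\{1-\frac{|u|}w,\ 0\Big\}\quad(|u|\le a),\qquad g(\theta+2a)=\omega g(\theta).$$

For $|u|\le w$ we have $q_w(a+u)=\frac{1+\omega}2+\frac uw\cdot\frac{\omega-1}2$. Hence $q_w+xg$ takes values in $P$ whenever $-1\le x\le1$.

The spectrum of $g$ lies in $S$. With $\operatorname{sinc}x=(\sin x)/x$, its coefficients are $\hat g(l)=\frac12 i\sigma\varepsilon_lw\operatorname{sinc}^2(lw/2)$.

Let $k$ be active and let $k\nmid2N$. Apply (6) to

$$f_j(\theta)=q_w(k\theta+t_j)+g(k\theta+t_j)\cos(N\theta+\pi/6),\qquad t_1=\operatorname{Arg}s_k,\quad t_2=t_3=0 .$$

Their spectra lie in the three disjoint subsets $kS$, $N+kS$ and $-N+kS$ of $S$. The first contributes $\mathsf E\,\Phi_k(wV)$, where $V$ is a sum of three independent uniform variables on $[-1,1]$. At $n=\pm N+kl$ we have

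$$F_1(n)F_2(n)F_3(n)=\pm\varepsilon_ls_k^{\,l}\gamma_l,\qquad \gamma_l=(w/4)^3\operatorname{sinc}^6(lw/2).$$

Thus (6) becomes

$$\mathsf E\,\Psi_k(wV)\ \ge\ \sum_\pm\sum_{l\in S}\pm\,\varepsilon_ls_k^{\,l}\,\gamma_l\,\lambda_{\pm N+kl}. \tag{13}$$

Let $\Gamma=2\sum_l\gamma_l$ be the total weight. Choose $H$ so that the terms with $|l|\le H$ carry at least $\frac{15}{16}$ of it.

Consider such a term, put $n=\pm N+kl$, and suppose that $N>k|l|$. Call the term *good* if $\mu(N\pm lk)=\varepsilon_n\varepsilon_ls_k^{\,l}$. In that case $n$ is active, and (8) gives $s_n=\pm\varepsilon_ls_k^{\,l}$. By (10), a good term is at least $0.8\gamma_l$. Every other term is at least $-1.2\gamma_l$.

The integers $\pm l$ are distinct, and the prescribed signs depend on $(k,N)$ only through $s_k$. Apply Lemma 4.2 once for each value of $s_k$. For all active $k$ in our residue class outside a set of density zero, there is then an $N$ for which the good terms have weight at least $\frac34\Gamma$. For these $k$, (13) gives

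$$\mathsf E\,\Psi_k(wV)\ge0.3\,\Gamma\ge\kappa w^2. \tag{14}$$

Here $\kappa>0$ depends only on $m$, as one sees from the terms with $1\le l\le1/w$.

Now use (12) with $W(n)=|n|^{3-\nu}$, together with (9) and (11). This gives

$$\beta I(\nu)=\sum_{k\text{ active}}|k|^{-\nu}\int_0^\infty\Psi_k(v)v^{\nu-4}\,dv\qquad(1<\nu<3).$$

A change of variables shows that

$$\int_0^\infty\mathsf E\,\Psi_k(wV)\,w^{\nu-4}\,dw=\mathsf E|V|^{3-\nu}\int_0^\infty\Psi_k(v)v^{\nu-4}\,dv,$$

and $\mathsf E|V|^{3-\nu}\le9$. Therefore

$$9\beta(\nu-1)I(\nu)\ \ge\ \int_0^{w_0}\Big[(\nu-1)\sum_{k\text{ active}}|k|^{-\nu}\,\mathsf E\,\Psi_k(wV)\Big]w^{\nu-4}\,dw .$$

The squarefree positive integers congruent to $k_0$ modulo $2m$ have a density $\kappa'>0$. By (14), for each fixed $w$ the bracket has lower limit at least $\kappa\kappa'w^2$ as $\nu\downarrow1$. By Fatou's lemma, the right side has lower limit at least

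$$\kappa\kappa'\int_0^{w_0}\frac{dw}w=\infty.$$

The left side stays bounded, so we have a contradiction in this case too.

By Lemma 3.3(i), the sequence equal to $1$ at $n=1$ and to $0$ elsewhere is admissible. Together with Lemmas 3.1 and 3.2, this completes the proof of the following theorem.

**Theorem 4.3** *For every $m\ge3$, we have $\sigma^3/\beta_{3,m}<c_{3,m}\le\sigma^3$.*

### 4.3 Real trilinear forms

Let $v^*$ be the infimum, over nonzero real trilinear forms $A$, of $\max_{\pm1}A/v_\infty(A)$, where the numerator is the maximum over sign vectors.

By convex separation, $v^*$ is the largest $v$ such that $v\cos(\theta_1+\theta_2+\theta_3)$, restricted to any finite sets of angles, is a convex combination of products of signs $x_1(\theta_1)x_2(\theta_2)x_3(\theta_3)$. This is the nonlocality threshold of the three-qubit GHZ state under equatorial projective measurements. To five digits, [4, Table III] gives the bounds $0.49129\le v^*\le0.49143$ and the putative upper bound $0.49132$.

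**Corollary 4.4** *It holds that $v^*>\dfrac{2\pi^3}{105\,\zeta(3)}=0.4913209\ldots$.*

*Proof.* The fourth roots of unity are the numbers $e^{-i\pi/4}(x+iy)/\sqrt2$ with $x,y=\pm1$. For real $A$, the real part of $A(x^1+iy^1,x^2+iy^2,x^3+iy^3)$ is a signed sum of four values of $A$ at sign vectors. Hence

$$c_{3,4}\,v_\infty(A)\le v_4(e^{3\pi i/4}A)\le\sqrt2\,\max_{\pm1}A.$$

By Theorem 4.3 and (9), $c_{3,4}>2\sqrt2\,\pi^3/(105\,\zeta(3))$. □

## A Proof of Lemma 3.3

### A.1 Estimates for one function

Put $E=R-F=\delta R-G$. Let $\psi\in[-a,a)$ be $k\theta+t$ reduced modulo $2a$. It is uniformly distributed. Put $u_\pm=\pm a-\psi$ and $\xi=1-f(\theta)\,\overline{q(k\theta+t)}$.

The point $\xi$ belongs to $1-P$, which lies in the cone spanned by $1-\omega$ and $1-\bar\omega$. So

$$\xi=-ie^{ia}A_++ie^{-ia}A_-$$

with bounded functions $A_\pm\ge0$. For a function $\phi$ on $[-2a,2a]$, define $\Lambda(\phi)=\operatorname{avg}\big(A_+\phi(u_+)-A_-\phi(u_-)\big)$. For $l\in S$,

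$$\sigma e^{-ilt}E(kl)=\operatorname{avg}(\xi e^{-il\psi})=-i\varepsilon_l\,\Lambda(e^{ilu}).$$

Taking $l=1$ gives $\Lambda(\cos)=0$ and

$$\sigma\delta=\Lambda(\sin)=\operatorname{avg}\big(A_+|\sin u_+|+A_-|\sin u_-|\big)\ge0. \tag{15}$$

In particular $r\le1$. It also follows that

$$\sigma\varepsilon_le^{-ilt}G(kl)=i\Lambda(\phi_l),\qquad \phi_l(u)=e^{ilu}-\cos u-\tfrac il\sin u .$$

By (15), part (i) follows once we show that $|\phi_l(u)|\le(|l|-1/|l|)|\sin u|$ for $|u|\le2\pi/3$. Since $\phi_1=0$, by conjugation we may take $l\ge2$ and $u>0$.

For $l=2$, direct computation gives

$$\tfrac94\sin^2u-|\phi_2(u)|^2=(1-\cos u)^2(1+2\cos u)\ge0.$$

For $l\ge3$, put $x=(l-1)/2\ge1$. Then $|\phi_l(u)|\le2|\sin xu|+(1-1/l)\sin u$, so it suffices to show that $|\sin xu|\le x\sin u$. If $xu\le\pi$, this holds because $\operatorname{sinc}$ decreases on $[0,\pi]$. Otherwise $x\sin u>\pi\operatorname{sinc}(2\pi/3)>1$. This proves (i).

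We also need a bound that is uniform in $n$:

$$|E(n)|^2\le\begin{cases}4.22\,\delta/\sin a,&m\ge4,\\ 4.04\,\delta,&m=3\text{ and }\delta\le0.1.\end{cases} \tag{16}$$

We have $|\xi|\le\Delta$, where $\Delta=2$ for $m\ge4$ and $\Delta=2\sin a$ for $m=3$. Write $\operatorname{avg}|\xi|=\Delta w/a$ with $0\le w\le a$. Then $|E(n)|\le\Delta w/\sin a$.

The variable $v=a-|\psi|$ is uniform on $[0,a]$, and $|\sin u_\pm|\ge\sin v$. So (15) gives

$$\sigma\delta\ge\operatorname{avg}(|\xi|\sin v)\ge\frac\Delta a\int_0^w\sin v\,dv\ge\frac{\Delta}{2a}\,w^2\Big(1-\frac{w^2}{12}\Big).$$

For $m\ge4$ we have $1-w^2/12>0.948$, and (16) follows. For $m=3$ the inequality reads $w^2(1-w^2/12)\le\delta$. If $\delta\le0.1$, it gives first $w^2<0.111$ and then $w^2\le1.01\delta$. This proves (16).

### A.2 Two bounds on $D$

From now on put $w_n=\prod_j|F_j(n)|^{1/4}$, $r=w_k=\max_nw_n$ and $\delta=1-r$. Then $\alpha=r^4$. By the arithmetic–geometric mean inequality and (5),

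$$\sum_j\delta_j\le4\delta,\qquad\sum_nw_n^2\le1+T_2.$$

The term $n=k$ of $D$ vanishes, so $D\le\sum_{n\ne k}w_n^4+\alpha T_4$. Hence (ii) holds whenever

$$\sum_{n\in S}w_n^4\le1-T_4. \tag{17}$$

For $r$ close to $1$ we use a second bound. Order the functions so that $\delta_1\le\dots\le\delta_4$, and put $H_n=|F_1F_2-r_1r_2R_1R_2|(n)$. The identity

$$F_1F_2-r_1r_2R_1R_2=R_1G_2+R_2G_1+E_1E_2-\delta_1\delta_2R_1R_2$$

and part (i) give

$$H_n\le\delta_1+\delta_2+|E_1(n)E_2(n)|. \tag{18}$$

Since $F_3F_4-r_3r_4R_3R_4=G_3F_4+r_3R_3G_4$, part (i) also gives $D\le D_1+r_1r_2D_2$, where

$$D_1=\sum_{n\ne k}H_n|F_3(n)F_4(n)|,\qquad D_2=\delta_3\sum_{l\in S^*}\frac{1-l^{-2}}{|l|}\,|F_4(kl)|+\delta_4(T_2-T_4).$$

### A.3 The case $m\ge4$

If $r^2\le\frac34$, then $\sum w_n^4\le\frac34(1+T_2)<0.93$, and (17) holds.

If $\frac34\le r^2\le1-T_2/4$, use $\sum w_n^4\le r^4+(1+T_2-r^2)^2$. This bound is convex in $r^2$. At the left endpoint it is below $0.8$. At the right endpoint it equals

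$$1-\tfrac12T_2+\tfrac{13}8T_2^2\le1-\tfrac19T_2\le1-T_4 .$$

So (17) holds again.

Finally let $r^2>1-T_2/4$, so that $1-\alpha<T_2/2$. By (5) and the Cauchy–Schwarz inequality, both $\sum_{n\ne k}|F_3F_4|$ and $\sum_{S^*}|F_4(kl)|/|l|$ are at most $1+T_2-\alpha\le\frac32T_2$. Using (16), (18) and $\sqrt{\delta_1\delta_2}\le\frac14\sum_j\delta_j$, we get

$$D\le\frac32\Big(T_2+1.055\,\frac{T_2}{\sin a}\Big)\sum_j\delta_j .$$

Both $a^2/\sin a$ and $T_2/a^2=\sum_{j\ge1}\big[(j\pi+a)^{-2}+(j\pi-a)^{-2}\big]$ increase with $a$. So $T_2/\sin a$ is largest at $m=4$, where it is below $0.3306$. Also

$$\sum_j\delta_j\le\frac{4(1-\alpha)}{(1+r)(1+r^2)}\le1.046\,(1-\alpha).$$

Thus $D\le0.92\,(1-\alpha)\le(1-T_4)(1-\alpha)$.

### A.4 The case $m=3$

Here $1-T_4>0.931$. A sum of two unimodular exponentials with distinct frequencies has mean modulus $4/\pi$. Hence $|F_j(k)|+|F_j(n)|\le4/(\pi\sigma)<1.54$ for $n\ne k$, and so

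$$w_n\le1.54-r\qquad(n\ne k). \tag{19}$$

Part (i) with $l=-2$ gives

$$|G_j(-2k)|\le\tfrac32\delta_j,\qquad|F_j(-2k)|\ge\tfrac12-2\delta_j. \tag{20}$$

**The range $r\le0.9$.** If $r\le0.77$, then $\sum w_n^4\le1.4622\,r^2<0.87$. On $[0.77,0.9]$, (19) gives

$$\sum_n w_n^4\le r^4+(1.54-r)^2(1.4622-r^2).$$

The right side is convex on this interval, and its endpoint values are below $0.87$ and $0.924$. So (17) holds.

**The range $0.9\le r\le0.95$.** By (20), the term $n=-2k$ of $D$ is at most

$$\prod_j(\tfrac12+\delta_j)-\tfrac\alpha{16}\le(\tfrac12+\delta)^4-\tfrac\alpha{16}.$$

The other terms sum to at most $X+\alpha(T_4-\frac1{16})$, where $X=\sum_{n\ne k,-2k}w_n^4$. It therefore suffices to prove that

$$(\tfrac12+\delta)^4+\tfrac78(1-\delta)^4+X\le0.931. \tag{21}$$

By (19), each $w_n^2$ occurring in $X$ is at most $B=(0.54+\delta)^2$. By (5), (20) and convexity, their sum is at most

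$$C=1.4622-(1-\delta)^2-(\tfrac12-2\delta)^2.$$

We claim that $X\le B^2+(C-B)^2$. Let $y$ be the largest of these $w_n^2$. If $y\le C/2$, then $X\le C^2/2$, which is enough. Otherwise $X\le y^2+(C-y)^2$, and this increases with $y$ on $[C/2,B]$.

For $0.05\le\delta\le0.1$ we have

$$0\le C-B=2.32\delta-0.0644-6(\delta-0.05)^2.$$

So the left side of (21) is at most

$$(\tfrac12+\delta)^4+\tfrac78(1-\delta)^4+(0.54+\delta)^4+(2.32\delta-0.0644)^2 .$$

This function is convex. It is below $0.929$ at $\delta=0.05$ and below $0.9$ at $\delta=0.1$. This proves (21).

**The range $r\ge0.95$.** Put $x=(\delta_1+\delta_2)/2$ and $y=(\delta_3+\delta_4)/2$. Then $x\le0.05$ and $x+y\le0.1$. By (16) and (18), $H_n\le6.04x$ for all $n$. By (20),

$$H_{-2k}\le(\tfrac12+\delta_1)(\tfrac12+\delta_2)-\tfrac14r_1r_2\le1.54x .$$

Bound $|F_3F_4|$ by $\frac12(|F_3|^2+|F_4|^2)$. The latter quantity sums over $n\ne k$ to at most $1.4622-(1-y)^2$, and at $n=-2k$ it is at least $(\frac12-2y)^2$. Hence

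$$D_1\le x\Big[6.04\big(1.4622-(1-y)^2\big)-4.5(\tfrac12-2y)^2\Big]\le x\,(1.667+21.08y-24.04y^2).$$

For $D_2$ we use the inequality $bc\le\frac58b^2+\frac25c^2$, together with

$$\sum_{S^*}l^{-2}(1-l^{-2})^2\le\tfrac9{64}+T_2-\tfrac14<0.353,\qquad\sum_{S^*}|F_4(kl)|^2\le0.4622+2\delta_4.$$

Since $\delta_3\le\delta_4$, this gives

$$D_2\le0.406\,\delta_3+0.394\,\delta_4+0.8\,\delta_3\delta_4\le0.8\,y(1+y).$$

Now $r_1r_2\le(1-x)^2$ and $1-\alpha\ge x(2-x)+(1-x)^2y(2-y)$. Therefore

$$
\begin{aligned}
0.931(1-\alpha)-D&\ge x\,(0.148-21.08y+24.04y^2)+(1-x)^2y\,(1.062-1.731y)\\
&\ge y\,(0.958-17.31x-1.563y).
\end{aligned}
$$

The second step uses $0.148+24.04y^2\ge3.77y$ and $(1-x)^2\ge0.9025$. Since $x\le0.05$ and $x+y\le0.1$, we have $17.31x+1.563y<0.944$. The right side is thus nonnegative, and (ii) follows. □
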